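# The Statistical Query Cost of Task-Transfer for Linear Label Ranking under Distorted Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bordes, Usunier and Weston (2010) proved that ranking the candidate labels well also ranks the hidden target labels well, provided the supervision is *coherent*. We study the computation this transfer requires when the target probabilities are linear, with weights of norm at most $B$ and features in the unit ball of $\mathbb R^d$. The supervision has *distortion* $\kappa$ if it multiplies each difference of target probabilities by an unknown, input-dependent factor in $[1,\kappa]$. Let

$$\ell=\frac{\log(1/\varepsilon)}{\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}.$$

For an absolute constant $c>0$ and $1+\varepsilon^c\le\kappa\le\varepsilon^{-c}$, we prove that every statistical query algorithm reaching excess risk $\varepsilon$ has worst-case cost $(B/\varepsilon)^{\Omega(\ell/\log 2\kappa)}$, already with two labels and $d\le(B/\varepsilon)^2$. We also give an algorithm of cost $(dB/\varepsilon)^{O(1+\ell)}$. For bounded $\kappa$ in this range and $d$ polynomial in $B/\varepsilon$, the exponents match up to a constant. For $\kappa\le2$ and $B=1$, the lower bound survives even if each input comes with $\varepsilon^{-1/4}$ independent candidate sets.

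## 1. Introduction

Ambiguous supervision replaces the correct labels of an input by a cheaply collected set of candidates. For instance, a sentence may be paired with all the database records created at about the same time. Bordes et al. (2010) give a condition under which such data can stand in for gold alignments. If candidate frequencies preserve the differences between target probabilities up to a constant, then the excess target risk is at most a multiple of the excess risk on the candidates.

Their theorem concerns a non-convex risk. Their algorithm minimizes a hinge relaxation over linear functions, and the theorem gives it no guarantee. It is natural to hope that a better algorithm would close this gap when the linear model is correct and the coherence is strong.

In this paper, we show that no polynomial-cost statistical query algorithm does. Suppose that the target probabilities are exactly linear, and that the supervision only *amplifies* their differences, by at most one percent. Polynomially many examples then suffice, and with gold alignments least squares would solve the problem. Yet reaching excess risk $\varepsilon$ from the candidate sets costs $(B/\varepsilon)^{\Theta(\log(1/\varepsilon))}$ in polynomial dimension. More generally, the exponent is governed by the quantity $\ell$ of the abstract. It is the familiar iteration count of the conjugate gradient method, with the distortion in place of the condition number.

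Earlier lower bounds for noisy linear classification leave the ratio between the observed signal and the linear score unrestricted. Ours holds when that ratio is almost constant, and it identifies the scale at which the hardness disappears. It is unconditional, but it applies only to statistical query algorithms. For large $\kappa$, a factor $\log\kappa$ separates our two exponents.

Section 2 sets up the problem. Section 3 proves the lower bounds. Section 4 gives the algorithm and discusses consequences and earlier work.

## 2. Ranking and Distorted Supervision

### 2.1. Target Tasks

We use the framework of Bordes et al. There are $L\ge2$ labels, and $P=L(L-1)$. The data is a triplet $(X,Z,Y)$, where $Z,Y\in\{0,1\}^L$ are the target set and the candidate set. Only $(X,Y)$ is seen in training. A label scoring function (LSF) $h$ gives label $i$ the score $h_i(x)$. Let $\tilde h_{ij}=1$ if $h_i\ge h_j$, and $\tilde h_{ij}=-1$ otherwise. Put $\eta^{\rm Amb}_i(x)=\mathbb P(Y_i=1\mid X=x)$.

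**Full Ranking** The risk is $\frac1P\sum_{i\ne j}\mathbb P\big((Z_i-Z_j)\tilde h_{ij}(X)<0\big)$. For this task, let $\eta_i(x)=\mathbb P(Z_i=1\mid X=x)$ and $\omega_{ij}=1$.

**Candidate Set Ranking** Each event in that sum is intersected with $\{Y_i=Y_j=1\}$. For this task, let $\eta_i(x)=\mathbb P(Z_i=1\mid Y_i=1,X=x)$ and $\omega_{ij}(x)=\mathbb P(Y_i=Y_j=1\mid X=x)$. Like Bordes et al., we assume that $Z_i$ is independent of $Y_j$ given $Y_i=1$ and $X$.

Write

$$t_{ij}=\eta_i-\eta_j,\qquad f_{ij}=\eta^{\rm Amb}_i-\eta^{\rm Amb}_j .$$

In both risks, a wrongly ordered pair is counted twice and a tied pair once. Hence the excess over the Bayes risk, which we call the regret, is

$$\mathrm{Reg}(h)=\frac1P\sum_{i<j}\mathbb E\Big[\omega_{ij}\big(|t_{ij}|-t_{ij}\,\mathrm{sgn}(h_i-h_j)\big)\Big],\qquad \mathrm{sgn}(0)=0. \tag{1}$$

### 2.2. Distortion

Coherence asks that $[f_{ij}]_+\ge\alpha[t_{ij}]_+$ for some $\alpha>0$. We take $\alpha=1$ and add the opposite inequality.

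**Definition 1 (Distortion)** *A $(B,\kappa)$-problem consists of a known feature map $\phi(x,i)$, with values in the unit ball of $\mathbb R^d$, and an unknown distribution such that:*

- *$\eta_i(x)=\langle w,\phi(x,i)\rangle$ for some $w$ with $\|w\|\le B$;*
- *$f_{ij}(x)=a_{ij}(x)\,t_{ij}(x)$ with $1\le a_{ij}(x)\le\kappa$, for all $x,i,j$.*

Throughout, $B\ge1$. We set

$$R(\kappa)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \ell=\frac{\log(1/\varepsilon)}{\log R(\kappa)},$$

with $\ell=0$ when $\kappa=1$. Two elementary estimates will be used:

$$\frac4{\kappa-1}\le R(\kappa)\le\frac6{\kappa-1}\quad(1<\kappa\le2),\qquad \log R(\kappa)=\Theta(\kappa^{-1/2})\quad(\kappa\ge2). \tag{2}$$

These problems are statistically easy. Replacing $Z$ by $Y$ in the Full Ranking risk gives a proxy risk, which the linear LSF $\eta$ minimizes. By (1), the proxy regret bounds the target regret. Standard VC bounds then show that empirical minimization of the proxy over linear LSFs needs only $O(d/\varepsilon^2)$ examples.

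### 2.3. Cost of Learning

We measure computation in the statistical query (SQ) model of Kearns (1998).

**Definition 2 (Cost)** *A learner has cost $M$ if it adaptively chooses at most $M$ functions $q(x,y)\in[-1,1]$, and receives each $\mathbb E\,q(X,Y)$ up to an adversarial error of $1/M$. It may be randomized and may output any LSF. It succeeds on a problem if, against every such oracle, its regret is at most $\varepsilon$ with probability at least $1/2$.*

A gradient step on a loss with bounded gradients, carried out to inverse-polynomial accuracy, is a batch of such queries. The model therefore covers the hinge relaxation of Bordes et al. when it is trained in this way.

## 3. Hardness of the Transfer

We construct a low-degree score that is negative on a rare event. We then distort it slightly, so that it equals a positive constant plus terms of high degree only. Finally, we hide the relevant variables among many others.

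### 3.1. Concealed Events

Cubes $\{\pm1\}^n$ carry the uniform measure. A function is *$k$-high* if all its Fourier coefficients of degree less than $k$ vanish. A *layer* is the set of points with a given coordinate sum. Fix $\theta=2^{-25}$. A layer with indicator $e$ is *$k$-concealed* if $e=e'+\rho$, where $e'$ is $k$-high, $\rho$ is symmetric and $\|\rho\|_\infty\le\theta$.

**Lemma 1** *(a) For $n=25$, the layer $\{(1,\dots,1)\}$ is $1$-concealed.*

*(b) There are constants $c_0>0$ and $n_0\ge4$ such that, for all even $n\ge n_0$, the layer of sum zero is $c_0n$-concealed.*

**Proof** For (a), take $\rho=2^{-25}$.

For (b), let $J=\frac12\sum_l z_l$. This is an integer, so $e=\frac1{2\pi}\int_{-\pi}^{\pi}\exp(\mathrm i\omega J)\,d\omega$. Put $a=\pi\theta/2$, $\lambda=\sin^2(a/2)$ and $k=\lambda n/12$. We have

$$\exp(\mathrm i\omega J)=\prod_l\big(\cos(\omega/2)+\mathrm i z_l\sin(\omega/2)\big).$$

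For $a\le|\omega|\le\pi$, the Fourier weight of this function below degree $k$ is therefore

$$\mathbb P\big(\mathrm{Bin}(n,\sin^2(\omega/2))<k\big)\le\exp(k-\lambda n/2).$$

Every real polynomial $Q$ of degree at most $k$ satisfies $\|Q\|_2\le\exp(k)\|Q\|_1$ (O'Donnell, 2014, Theorem 9.22). For $\deg Q<k$, Cauchy–Schwarz then gives

$$|\mathbb E[Q\exp(\mathrm i\omega J)]|\le\exp(3k/2-\lambda n/4)\|Q\|_1=\exp(-\lambda n/8)\|Q\|_1.$$

The frequencies $|\omega|<a$ contribute at most $(\theta/2)\|Q\|_1$ to $|\mathbb E[Qe]|$. So $|\mathbb E[Qe]|\le\theta\|Q\|_1$ for large $n$.

By Hahn–Banach, there is $\rho$ with $\|\rho\|_\infty\le\theta$ and $\mathbb E[Q\rho]=\mathbb E[Qe]$ for all such $Q$. Averaging $\rho$ over coordinate permutations makes it symmetric. □

Now take $r$ blocks $z=(z_1,\dots,z_r)$ of $n$ bits each. Let $m(z)=\sum_b e(z_b)$ and $\mathcal B=\{m>r/2\}$. A function is *block-symmetric* if it is invariant under permutations of the bits within each block.

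**Lemma 2** *Suppose the layer is $k_0$-concealed. For every block-symmetric $F:\mathcal B\to[-2,2]$, there is a $(k_0r/4)$-high function $\psi$ with $\psi=F$ on $\mathcal B$ and $|\psi|\le2^{-r}$ outside $\mathcal B$.*

**Proof** Let $G$ be block-symmetric and zero outside $\mathcal B$. Since a layer is a single orbit, we can write

$$G=\sum_{T\subseteq[r],\ |T|>r/2}G_T\big((z_b)_{b\notin T}\big)\prod_{b\in T}e(z_b),\qquad \|G_T\|_\infty\le\|G\|_\infty,$$

where $G_T$ includes the factor $\prod_{b\notin T}(1-e(z_b))$.

Substitute $e=e'+\rho$ and expand. This gives at most $3^r$ terms. A term with at least $r/4$ factors $e'$ is $(k_0r/4)$-high, because its factors involve disjoint variables. Every other term has more than $r/4$ factors $\rho$. As $|e'|\le2$, such a term is bounded by $(2\theta)^{r/4}\|G\|_\infty=2^{-6r}\|G\|_\infty$.

Let $\mathcal E(G)$ be the sum of these other terms. It is block-symmetric, $G-\mathcal E(G)$ is $(k_0r/4)$-high, and $\|\mathcal E(G)\|_\infty\le2^{-4r}\|G\|_\infty$.

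Extend $F$ by zero to a function $G_0$, and define

$$G_{j+1}=\mathcal E(G_j)\mathbf I_{\mathcal B},\qquad \psi=\sum_{j\ge0}\big(G_j-\mathcal E(G_j)\big).$$

On $\mathcal B$, the series telescopes to $F$. Elsewhere it is bounded by $2\sum_{j\ge1}2^{-4rj}\le2^{-r}$. □

### 3.2. A Distorted Score

In the rest of Section 3, $c>0$ is a sufficiently small absolute constant, $\varepsilon\in(0,1)$, and

$$1+\varepsilon^c\le\kappa\le\varepsilon^{-c}. \tag{3}$$

Put $\Lambda=\log_2(1/\varepsilon)$. Condition (3) forces $c\Lambda\ge1/2$, so $\varepsilon$ is small. The constants implied in the next proposition do not depend on $c$.

**Proposition 3** *Under (3), there are $N,k,s$ and functions $u,\psi$ on $\{\pm1\}^N$ such that:*

1. *$u$ has degree at most $s$ and at most $\varepsilon^{-1/4}$ nonzero Fourier coefficients, whose absolute values sum to at most $3$;*
2. *$\psi$ is $k$-high, $|\psi|\le2$ and $|1+\psi|\le2$;*
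3. *$1+\psi=au$ for some function $a$ with values in $[1,\kappa]$;*
4. *$\nu:=\mathbb E[-1-\psi]_+\ge\varepsilon^{1/4}$;*
5. *$k\le N=O(k)$, $s=O(c\Lambda)$, and $k/s=\Omega\big(\max\{1/c,\ \ell/\log2\kappa\}\big)$.*

**Proof** Let $\kappa_0=2(n_0+2)^2$.

*Case $\kappa\le\kappa_0$.* Use the layer of Lemma 1(a), and set

$$\delta=\min(\kappa-1,1),\qquad \sigma=\lceil\log_2(8/\delta)\rceil,\qquad \zeta=2^{-\sigma},\qquad r=\lfloor\Lambda/100\rfloor.$$

By (3), $\sigma=O(c\Lambda)$, so $\sigma\le r$. Define

$$g=1-2\binom{m}{\sigma}\Big/\binom r\sigma\ \in[-1,1].$$

The ratio of binomial coefficients is the average of all products of $\sigma$ distinct factors $e(z_b)$. Each product is the indicator of a subcube, so it has Fourier $\ell_1$ norm $1$. Thus $g$ has degree at most $s=25\sigma$ and Fourier $\ell_1$ norm at most $3$. With $N=25r$, it has at most $2^N\le\varepsilon^{-1/4}$ coefficients.

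Apply Lemma 2 to $F=g-1$, so that $k=r/4$, and put $u=(1-2^{-r})g$. On $\mathcal B$ we have $1+\psi=g$. Outside $\mathcal B$ we have $g\ge1-2(m/r)^\sigma\ge1-2\zeta$ and $|\psi|\le2^{-r}\le\zeta$. Hence $1+\psi=au$ everywhere, with

$$1\le a\le\frac{1+\zeta}{(1-\zeta)(1-2\zeta)}\le1+8\zeta\le\kappa. \tag{4}$$

When $m=r$ we have $1+\psi=-1$, so $\nu\ge2^{-25r}\ge\varepsilon^{1/4}$. Finally, $k/s=\Omega(\Lambda/\sigma)$. This is $\Omega(1/c)$, and it is $\Omega(\ell)$ by (2).

*Case $\kappa>\kappa_0$.* Let $n$ be the largest even integer with $2n^2\le\kappa$, and use the layer of Lemma 1(b). Set $r=\lfloor\Lambda/(4\log_2n)\rfloor$. By (3), $r\ge\lfloor1/(2c)\rfloor\ge3$. Define

$$g=\frac1r\sum_{b=1}^r\Big(\sum_{l=1}^n z_{b,l}\Big)^2-1\ \in[-1,n^2].$$

This function has degree $s=2$ and Fourier $\ell_1$ norm at most $n^2$. It has at most $rn^2\le n^r\le\varepsilon^{-1/4}$ coefficients. Outside $\mathcal B$, at least half of the squares are at least $4$, so $g\ge1$.

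Apply Lemma 2 to $F=\min(g,1)-1$, so that $N=nr$ and $k=c_0nr/4$. Put $u=(1-2^{-r})g/n^2$. Then $1+\psi=au$ with

$$1\le a\le n^2\,\frac{1+2^{-r}}{1-2^{-r}}\le\kappa.$$

The middle layer has probability at least $1/n$, and $1+\psi=-1$ when $m=r$. Hence $\nu\ge n^{-r}\ge\varepsilon^{1/4}$. Finally, $k/s=\Omega(nr)$. This is $\Omega(1/c)$, and it is $\Omega(\sqrt\kappa\,\Lambda/\log\kappa)=\Omega(\ell/\log2\kappa)$ by (2).

In both cases, item 2 follows directly from Lemma 2. □

### 3.3. Coherent Supervision and Query Cost

**Theorem 4 (Distortion implies hardness)** *There are absolute constants $c,c'>0$ with the following property. Fix either target task, $B\ge1$, and $\varepsilon,\kappa$ satisfying (3). There is a family of $(B,\kappa)$-problems with two labels and $Z\subseteq Y$, sharing one input distribution and one feature map of dimension $d\le(B/\varepsilon)^2$, such that every learner that succeeds on all of them has cost at least*

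$$(B/\varepsilon)^{c'\ell/\log2\kappa}.$$

**Proof** Take the objects of Proposition 3, and set

$$\beta=\sqrt\varepsilon,\qquad D=\big\lfloor(B^2/16\varepsilon)^{1/s}\big\rfloor.$$

Since $s=O(c\Lambda)$, for small $c$ we have $D\ge(B/\varepsilon)^{1/(2s)}\ge2^{\Omega(1/c)}$.

*Hidden variables.* Let $X$ be uniform on $\{\pm1\}^{N\times D}$. For $S\in[D]^N$, write $x_S=(x_{l,S_l})_{l\le N}$ and $\psi_S(x)=\psi(x_S)$.

Choose greedily a set $\mathcal S\subseteq[D]^N$ in which any two words agree in fewer than $k$ positions. With $\bar k=\lceil k\rceil$, each choice excludes at most $\binom N{\bar k}D^{N-\bar k}$ words. As $N=O(k)$ and $D$ is large,

$$|\mathcal S|\ge\Big(\frac{D\bar k}{3N}\Big)^{\bar k}\ge D^{k/2}\ge(B/\varepsilon)^{k/(4s)}. \tag{5}$$

Because $\psi$ is $k$-high, the functions $\psi_S$ for $S\in\mathcal S$ share no monomial. They are therefore orthogonal, and Bessel's inequality gives, for every function $G$ and every $\gamma>0$,

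$$\#\{S\in\mathcal S:|\mathbb E[G\psi_S]|>\gamma\}\le4\|G\|_2^2/\gamma^2. \tag{6}$$

*Features.* Let $A=\sum_T|\hat u(T)|\le3$. For each $T$ with $\hat u(T)\ne0$ and each $\pi\in[D]^T$, define

$$\xi_{T,\pi}(x)=\Big(\frac{|\hat u(T)|}{AD^{|T|}}\Big)^{1/2}\prod_{l\in T}x_{l,\pi(l)}.$$

Then $\|\xi(x)\|=1$. The function $t(x)=\beta u(x_S)$ equals $\langle v,\xi(x)\rangle$ for a vector $v$ supported on the coordinates $(T,S|_T)$, with $\|v\|^2\le\beta^2A^2D^s\le B^2$.

Set $\phi(x,1)=(1,\xi(x))/\sqrt2$ and $\phi(x,2)=(1,-\xi(x))/\sqrt2$. The scores

$$\eta_1=\tfrac14+\tfrac t2,\qquad \eta_2=\tfrac14-\tfrac t2$$

are linear in $\phi$, with squared weight norm $1/8+\|v\|^2/2\le B^2$. The dimension is at most $1+\varepsilon^{-1/4}D^s\le(B/\varepsilon)^2$.

*Supervision.* Let $f=\beta(1+\psi_S)$, so that $|t|\le|f|\le1/2$. Given $x$, draw

$$Y=\begin{cases}(1,1)&\text{with probability }1/2,\\(1,0)&\text{with probability }1/4+f/2,\\(0,1)&\text{with probability }1/4-f/2.\end{cases} \tag{7}$$

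Then $f_{12}=f$ and $t_{12}=t$, so the distortion is at most $\kappa$.

Put $Z_i=Y_iU_i$, where the Bernoulli variables $U_i$ are independent of each other and of $Y$ given $x$. Their means are $\eta_i/\eta_i^{\rm Amb}$ for Full Ranking and $\eta_i$ for Candidate Set Ranking. These are valid probabilities, since $0\le\eta_i\le1/2\le\eta_i^{\rm Amb}$. The target probabilities are then $\eta_i$, the conditional independence assumption holds, and $\omega_{12}\ge1/2$.

*Queries.* Fix the random bits of a learner of cost $M$. Answer its queries according to the law (7) with $f\equiv\beta$. Its queries and its output $h$ then do not depend on $S$.

Under problem $S$, the true value of a query $q$ differs from this answer by $\beta\,\mathbb E[G\psi_S]$, where

$$G(x)=\tfrac12\big(q(x,(1,0))-q(x,(0,1))\big)\in[-1,1].$$

By (6), all the answers are valid except for at most $4M^3$ words $S$.

*Regret.* Let $\chi=\mathrm{sgn}(h_1-h_2)$. By (6), we have $|\mathbb E[(1-\chi)\psi_S]|\le\nu$ for all but $16/\nu^2$ words. For such a word, (1) gives

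$$\begin{aligned}\mathrm{Reg}(h)&\ge\frac1{4\kappa}\mathbb E\big[|f|-f\chi\big]\\&=\frac{\beta}{4\kappa}\Big(2\nu+\mathbb E[1-\chi]+\mathbb E[(1-\chi)\psi_S]\Big)\\&\ge\frac{\beta\nu}{4\kappa}\ge\frac{\varepsilon^{3/4+c}}4>\varepsilon.\end{aligned} \tag{8}$$

For each $S$, consider the oracle that gives the above answer whenever it is valid, and the true value otherwise. Averaging over $S$ and the random bits, a successful learner must satisfy

$$4M^3+16/\nu^2\ge|\mathcal S|/2.$$

Since $k/s=\Omega(1/c)$, (5) implies $M\ge|\mathcal S|^{1/4}\ge(B/\varepsilon)^{k/(16s)}$. Item 5 of Proposition 3 concludes the proof. □

### 3.4. Repeated Inputs

In the weather data of Bordes et al., the same sentence often occurs with several candidate sets. Repetition reveals higher moments of $\eta^{\rm Amb}(X)$, so it might be expected to remove the difficulty. We now let an example be $(X,Y^1,\dots,Y^K)$, with the $Y^j$ independent and identically distributed given $X$. A query may depend on the whole example.

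**Theorem 5 (Hardness survives repetition)** *Assume (3), $\kappa\le2$, $B=1$ and $K\le\varepsilon^{-1/4}$. For either target task, there is a family of $(1,\kappa)$-problems with two labels, $Z\subseteq Y$ and $d\le\varepsilon^{-2}$ on which success requires cost $(1/\varepsilon)^{\Omega(\ell)}$.*

**Proof** Keep $r,\sigma,\zeta,g,k,s$ from the first case of Proposition 3. Keep $\beta$, $\mathcal S$ and the feature construction from Theorem 4, now with $u=g$. We will conceal $p=\lfloor r/(\sigma+6)\rfloor=\Omega(\ell)$ moments of the supervision at once.

*Matching moments.* Let $\mu_*$ be uniform on the nodes $\lambda_i=1+\zeta i/p$, for $0\le i\le p$. Let $m_j$ be its $j$-th moment. For $1\le j\le p$, let $\psi_j$ be the $k$-high function that Lemma 2 gives for $F=g^j-1$. We construct probability laws $\mu_z$ whose $j$-th moment is $m_j(1+\psi_j(z))$, for all $z$ and $1\le j\le p$.

For $z\in\mathcal B$, take the law of $g(z)\lambda$ with $\lambda\sim\mu_*$.

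For $z\notin\mathcal B$, let $\sum_jL_{ij}y^j$ be the Lagrange basis polynomial of the node $\lambda_i$. Give that node the mass

$$\frac1{p+1}+\sum_{j=1}^pL_{ij}m_j\psi_j(z).$$

The interpolation identity $\sum_i\lambda_i^{j'}L_{ij}=\mathbf I_{\{j=j'\}}$, valid for $0\le j,j'\le p$, shows that the total mass and the moments are correct. Moreover,

$$\sum_j|L_{ij}|\le\frac{3^p(p/\zeta)^p}{i!\,(p-i)!}\le(17/\zeta)^p,\qquad m_j\le(9/8)^p.$$

The correction to $1/(p+1)$ is thus at most $(20/\zeta)^p2^{-r}\le2^{-p}\le1/(p+1)$ in absolute value. So the masses are nonnegative. By (4), every point in the support of $\mu_z$ equals $a\,g(z)$ for some $a\in[1,\kappa]$.

*The problems.* Let $M=\lfloor\varepsilon^{-c''\ell}\rfloor$ for a small constant $c''>0$. Append to $x$ an independent identifier $\iota$, uniform among $W=100M^3$ values, which the features ignore.

Draw $S$ uniformly from $\mathcal S$. Independently for each $(x,\iota)$, draw a table entry $f(x,\iota)$ with $f(x,\iota)/\beta\sim\mu_{x_S}$. Each table defines a $(1,\kappa)$-problem through (7), with $t=\beta g(x_S)$ and $Z$ as before.

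*Queries.* Fix the random bits of a learner of cost $M$. Answer each query by its expectation when $f/\beta\sim\mu_*$ independently of the input. The queries and the output then depend on neither $S$ nor the table.

The law (7) has the form $\pi_0+f\pi_1$, where $\pi_0$ and $\pi_1$ have $\ell_1$ norm $1$. Given the input and $f$, the expectation of a query is therefore $\sum_jb_j(x,\iota)f^j$, with $|b_j|\le K^j$. Also, $K|f|\le2\beta K\le\varepsilon^{1/5}$. The difference between our answer and the true value has three parts.

- The true value fluctuates around its average over tables, with variance at most $1/W$. With probability at least $1-9M^3/W=0.91$, all $M$ fluctuations are at most $1/(3M)$.
- In that average, the terms $j>p$ contribute a difference of at most $4\varepsilon^{(p+1)/5}$. This is at most $1/(3M)$ for small $c''$.
- The terms $1\le j\le p$ contribute $\sum_j\mathbb E[\beta^jm_jb_j\,\psi_j(X_S)]$, where $|\beta^jm_jb_j|\le1$. Apply (6) to each $\psi_j$ with $\gamma=1/(3pM)$. Outside a set of at most $36p^3M^3$ words, this sum is at most $1/(3M)$ in absolute value for every query.

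*Regret.* The regret depends on $t$ and not on the table. The mean $\beta m_1(1+\psi_1(x_S))$ of $f$ is also a multiple of $t$ by a factor in $[1,\kappa]$, and $m_1\ge1$. So (8) applies with this mean in place of $f$, and excludes at most $16/\varepsilon$ further words.

The average success probability is thus at most

$$0.09+\frac{36p^3M^3+16/\varepsilon}{|\mathcal S|}.$$

We have $p\le1/\varepsilon$ and $k/s=\Omega(\max\{1/c,\ell\})$. By (5), the probability is below $1/2$ when $c$ and $c''$ are small. □

## 4. Ranking at a Matching Cost

### 4.1. Learning Model

Let $(I,J)$ be a uniform ordered pair of distinct labels, independent of the data. For an LSF $h$ with values in $[0,1]$, write

$$\Delta=h_I(X)-h_J(X),\qquad t=t_{IJ}(X),\qquad f=f_{IJ}(X),\qquad \xi=\tfrac12\big(\phi(X,I)-\phi(X,J)\big).$$

Fix $\varepsilon\le1/2$, and put $\tilde\kappa=\kappa(1+\varepsilon)$. Let $p$ be the least odd positive integer with $R(\tilde\kappa)^p\ge2/\varepsilon$. Set

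$$A=(21\sqrt d\,B/\varepsilon^2)^p,\qquad \tau=\varepsilon^2/(3A).$$

The *bins* are the central interval $(-\varepsilon,\varepsilon)$ and the intervals $[v,v+\varepsilon^2)$ for $v=\varepsilon,\varepsilon+\varepsilon^2,\dots$ with $v\le1$. There are at most $\varepsilon^{-2}$ bins of the second kind. A *test* $T(X,I,J)$ is the indicator that $\Delta$ lies in a given bin, multiplied by a monomial of degree at most $p$ in $\xi$.

The algorithm starts from $h=0$ and repeats two steps.

1. For every test, estimate $\gamma_T=\mathbb E[(Y_I-Y_J-\Delta)T]$ to within $\tau$. If all estimates are at most $2\tau$ in absolute value, return $h$.
2. Otherwise, take a test with a larger estimate, and let
   $$G_i(x)=\frac1{L-1}\sum_{j\ne i}\big(T(x,i,j)-T(x,j,i)\big).$$
   Add $\pm\tau G/4$ to $h$, using the sign of the estimate, and clip the scores to $[0,1]$.

### 4.2. Transfer of Performance

**Theorem 6 (Bounded distortion implies transfer)** *For $\varepsilon\le1/2$, any $L$ and either target task, the algorithm reaches regret at most $5\varepsilon$ on every $(B,\kappa)$-problem. Its cost is $(dB/\varepsilon)^{O(1+\ell)}$.*

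**Proof** *Termination.* We have $\gamma_T=\mathbb E[(\eta_I^{\rm Amb}-h_I)G_I]$ and $|G|\le2$. At an update, $|\gamma_T|\ge\tau$ and its sign is known. The potential $\mathbb E(\eta_I^{\rm Amb}-h_I)^2\le1$ therefore falls by at least $\tau^2/2-\tau^2/4$, and clipping cannot raise it. So there are at most $4/\tau^2$ updates.

Each round makes at most $(1+\varepsilon^{-2})(d+1)^p$ queries, of tolerance $\tau/2$. If $\kappa\ge1+\varepsilon$, then $\tilde\kappa\le\min(\kappa^2,2\kappa)$, and (2) gives $p=O(1+\ell)$. Otherwise $\tilde\kappa\le1+3\varepsilon$, and $p=O(1)$. This proves the cost bound.

On termination, $|\gamma_T|\le3\tau$ for every test. Hence, for every bin and every polynomial $Q$ in $\xi$ of degree at most $p$ whose coefficients have $\ell_1$ norm at most $A$,

$$\big|\mathbb E[(f-\Delta)\,Q\,\mathbf I_{\{\Delta\in\text{bin}\}}]\big|\le\varepsilon^2. \tag{9}$$

*The central bin.* The function $t=2\langle w,\xi\rangle$ has coefficient norm at most $2\sqrt dB$. Let $y=\mathbb E[|t|\mathbf I_{\{|\Delta|<\varepsilon\}}]$. Since $ft\ge t^2$, (9) with $Q=t$ and Jensen's inequality give $y^2-\varepsilon y\le\varepsilon^2$. Thus $y\le2\varepsilon$.

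*The other bins.* Suppose $\Delta\in[v,v+\varepsilon^2)$. Put $a_0=v/\kappa$ and $a_1=v(1+\varepsilon)$, so that $\Delta<a_1$. Let

$$Q=\mathsf T_p\Big(\frac{2t-a_0-a_1}{a_1-a_0}\Big),$$

where $\mathsf T_p$ is the Chebyshev polynomial. As $a_1-a_0\ge\varepsilon^2$, its argument has coefficient norm at most $7\sqrt dB/\varepsilon^2$. The coefficients of $\mathsf T_p$ have $\ell_1$ norm at most $3^p$. So (9) applies to $Q$. Recalling that $p$ is odd, we distinguish four cases.

- If $t>a_1$, then $f\ge t>\Delta$ and $Q\ge1$.
- If $a_0\le t\le a_1$, then $|f-\Delta|\le1$ and $|Q|\le1$.
- If $0<t<a_0$, then $f\le\kappa t<\Delta$ and $Q\le-1$.
- If $t\le0$, then $\Delta-f\ge|t|$ and $-Q\ge\mathsf T_p\big(\frac{\tilde\kappa+1}{\tilde\kappa-1}\big)\ge\frac12R(\tilde\kappa)^p\ge1/\varepsilon$.

On the bin, we therefore have

$$(f-\Delta)Q\ge\varepsilon^{-1}|t|\,\mathbf I_{\{t\le0\}}-1.$$

Sum (9) over these bins. Exchanging $I$ and $J$ shows that $\mathbb P(\Delta\ge\varepsilon)\le1/2$, so

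$$\mathbb E\big[|t|\,\mathbf I_{\{t\le0,\ \Delta\ge\varepsilon\}}\big]\le3\varepsilon/2.$$

The same exchange handles $\Delta\le-\varepsilon$. By (1) and $\omega_{ij}\le1$,

$$\mathrm{Reg}(h)\le\mathbb E\big[|t|\,\mathbf I_{\{t\Delta\le0\}}\big]\le2\varepsilon+3\varepsilon.\qquad\square$$

Running the algorithm at accuracy $\varepsilon/5$ gives regret $\varepsilon$. The scores at an input are computed by replaying the updates. With queries answered from fresh examples, the running time is $\mathrm{poly}(L)(dB/\varepsilon)^{O(1+\ell)}$. If the factors $a_{ij}$ lie in $[\alpha,\alpha\kappa]$ for a known $\alpha<1$, the same proof applies to $\alpha t$ at accuracy $\alpha\varepsilon$.

We now combine the bounds, taking $d$ polynomial in $B/\varepsilon$, of fixed degree at least two, and $\varepsilon$ small.

**Nearly Exact Supervision** For $1+\varepsilon^c\le\kappa\le2$, the optimal SQ cost is

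$$(B/\varepsilon)^{\Theta\left(\log(1/\varepsilon)\,/\,\log\frac{4}{\kappa-1}\right)}.$$

It is thus polynomial precisely when $\kappa-1\le\varepsilon^{\Omega(1)}$.

**Fixed Distortion** For every fixed $\kappa>1$, the optimal cost is $(B/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. Theorem 4 also allows $B\to\infty$ with $\varepsilon$ fixed. Hence every SQ learner whose cost is a fixed polynomial in $d$ and $B$ has a worst-case regret bounded away from zero, whatever relaxation it uses.

**Plain Coherence** The original condition includes the case $\kappa=\varepsilon^{-c}$. Under that condition alone, Theorem 4 gives a cost of at least $\exp(\varepsilon^{-\Omega(1)})$, even for $\alpha=B=1$.

**Related Work** With two labels, coherence with a linear LSF is essentially the misspecified generalized linear model of Chen et al. (2020), with identity link. They, and later Chandrasekaran et al. (2024), reach in polynomial time the error level of the weakest admissible signal. That level can exceed the Bayes risk by a constant.

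Superpolynomial SQ lower bounds under Massart noise are due to Chen et al. (2020), Diakonikolas & Kane (2022) and Nasser & Tiegel (2022). Diakonikolas et al. (2022) obtain quasi-polynomial bounds for biased Gaussian halfspaces, and concealing a rare tail event is an idea of theirs. None of these results bounds the ratio of the conditional mean to the linear score. We know of no earlier lower bound for bounded $\kappa$, nor of an earlier determination of the dependence on $\kappa$.

For partial labels, Diakonikolas et al. (2025) prove an SQ bound whose exponent grows with the number of classes, whereas ours uses two labels. Fotakis et al. (2022) learn linear label rankings efficiently under bounded noise, assuming Gaussian inputs.

Several of our tools are borrowed. The orthogonality argument comes from Blum et al. (1994), and the hidden-variable embedding from Sherstov (2011). Dachman-Soled et al. (2015) combine high-degree functions, duality and hypercontractivity in SQ lower bounds. Lemma 2 is in the spirit of dual-polynomial amplification (Bun & Thaler, 2015). The algorithm is a pairwise form of multicalibration (Hébert-Johnson et al., 2018), and Chebyshev certificates were used for noisy halfspaces by Diakonikolas et al. (2020). In Theorem 6, the certificate is rescaled to the current prediction, so that its degree depends on the distortion and no margin is needed.

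## 5. Conclusion

For linear label ranking, the task-transfer of Bordes et al. cannot be carried out at polynomial SQ cost under any fixed distortion above one. In polynomial dimension and in the range (3), we determined the exponent of the cost up to a constant for bounded distortion, and up to a factor $\log\kappa$ for large distortion. We have not removed that factor, and we have not proved hardness for algorithms outside the SQ model.
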